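# Solution Paths of ReLU Networks Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the regularization path of a two-layer ReLU network with weight decay can jump, at every large width and on an open set of datasets. This follows from a universality theorem. Given integer polynomials computed by a circuit with $s$ gates, we construct an open set of datasets with $O(s)$ examples, in any dimension $d\ge3$, along whose paths the test predictions of the optimal networks display the signs of the polynomials. Consequently, the conjecture of Mishkin and Pilanci that the min-norm path is continuous is false, and no other selection rule or genericity assumption can repair it. A path on $n$ examples can jump $2^{\Omega(n)}$ times. We also identify what generic data do guarantee: all optimal wide networks have the same first-layer Gram matrix, and this matrix is continuous along the entire path.

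## 1. Introduction

Weight decay is usually tuned by trying a few values. This practice presumes that the optimal model changes gradually with the regularization parameter. For the lasso, the presumption is a theorem: a continuous solution path always exists, and it is the only path for almost every design (Tibshirani, 2013). Wide two-layer ReLU networks are equivalent to a constrained group lasso (Pilanci & Ergen, 2020), so one might expect the same of them.

For inputs $Z\in\mathbb R^{n\times d}$ and targets $y\in\mathbb R^n$, we study the network $f(x)=\sum_{i=1}^m\langle W_{1i},x\rangle_+w_{2i}$ and the training problem
$$
\min_{W_1,w_2}\ \tfrac12\|f(Z)-y\|^2+\tfrac\lambda2\big(\|W_1\|_F^2+\|w_2\|^2\big).\tag{1}
$$
Let $\mathcal F(\lambda)$ be the set of functions computed by its global minimizers. Following Mishkin & Pilanci (2023), a solution is *p-unique* if it is unique up to permuting and splitting neurons.

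Mishkin & Pilanci (2023) described the optimal set of a wide network by a polytope and proved that the path is continuous wherever it is p-unique. Their example of a discontinuous path has a single neuron, which is too few for the convex reformulation to apply. They conjectured that the min-norm solution of the convex problem always has a continuous path.

Such a conjecture could fail for superficial reasons, such as degenerate data or a poor selection rule. We therefore consider a much weaker version. *For almost every dataset and sufficiently large width, is there some choice $f_\lambda\in\mathcal F(\lambda)$ whose predictions are continuous in $\lambda$?* Our contributions are as follows:

- We answer this question negatively for every $d\ge3$ and every $n$ above an absolute constant, including the regime $d\ge n$ (Corollary 4.6).
- We prove that solution paths can simulate any arithmetic circuit, using a linear number of examples, and that the simulation survives all small perturbations of the inputs and targets (Theorem 4.5).
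- We deduce that paths can jump exponentially often, that a better model can be hidden at a single value of $\lambda$, and that jumps can persist as the sample size grows (Corollaries 4.6 and 4.7).
- We prove that, for almost every $Z$ and width $m\ge n$, the matrix $W_1^\top W_1$ is unique and continuous for all $y$ and $\lambda>0$ (Theorem 4.8).

Section 2 recalls dual certificates. Section 3 encodes circuits by orthogonality relations, and Section 4 realizes these relations in ReLU networks. All proofs are in the appendices.

### 1.1 Related Work

**The Lasso and Group Lasso**: Lasso paths can have exponentially many pieces (Mairal & Yu, 2012), but they are continuous. Vaiter et al. (2012) give local parameterizations of group lasso solutions, and Nghia (2024) characterizes their Lipschitz stability. These results do not say whether the structured designs of ReLU networks are generically well behaved.

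**Neural Network Solution Sets**: Boursier & Flammarion (2023) prove uniqueness for univariate interpolation with penalized biases and a skip connection. Kim et al. (2025) study connectivity of the optimal set and construct datasets with non-unique interpolators. Del Grande et al. (2026) give sufficient conditions for uniqueness and stability using dual certificates. Bertschinger et al. (2023) prove algebraic universality for training at a prescribed width. Our result holds at arbitrarily large width, where the problem is effectively convex, and on open sets of data.

**Universality and Genericity**: Arithmetic with points and lines is due to von Staudt and underlies the theorem of Mnëv (1988); see also Shor (1991). Vakil (2006) and Lee & Vakil (2013) use and prove versions that retain the multiplicity of an equation, which is essential here. Proposition 3.1 is a variant of these constructions. Its realization by optimal networks is new. The proof of Theorem 4.8 uses the stratification method of Bolte et al. (2007) and Drusvyatskiy et al. (2016).

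### 1.2 Notation

We write $\langle u,z\rangle_+=\max\{\langle u,z\rangle,0\}$, and $\mathbf e_i$ for the standard basis vectors. Sums over $z$ run over the rows of $Z$. A *circuit* starts from its variables and the constant $1$ and uses the gates $+,-,\times$. We always take its size bound $s$ to be at least its number $k$ of outputs.

## 2. Convex Reformulations and Certificates

The convex reformulation of (1) is a group lasso with two cone-constrained blocks per activation pattern. Each solution defines an optimal wide network, whose predictions depend continuously on that solution (Pilanci & Ergen, 2020). A continuous min-norm path would therefore give a continuous selection from $\mathcal F(\lambda)$.

We work on the dual side. For $\theta\in\mathbb R^n$, let
$$h(u)=\sum_z\theta_z\langle z,u\rangle_+.$$
We call $h$ a *certificate* if $-1<h\le1$ on the unit sphere. Its *contacts* are the unit vectors where $h=1$. The next lemma is a special case of the known description of the optimal set (Mishkin & Pilanci, 2023; Kim et al., 2025).

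**Lemma 2.1.** *Let $h$ be a certificate with at most $m$ contacts $u_j$. Suppose that*
$$\mathcal A=\Big\{\alpha\ge0:\ \sum_j\alpha_j(Zu_j)_+=y-\lambda\theta\Big\}$$
*is non-empty. Then $\mathcal F(\lambda)=\{\sum_j\alpha_j\langle u_j,\cdot\rangle_+:\alpha\in\mathcal A\}$. If $\mathcal A$ is a single point, the solution is p-unique.*

Two observations drive our construction. First, if a cluster of inputs shares an activation pattern, it affects $h$ near the contacts only through the vector $\sum_z\theta_zz$. Equations among these cluster sums keep their form when the inputs are perturbed. Second, a parallelogram inscribed in a sphere is a rectangle. Four contacts can therefore force two cluster sums to be exactly orthogonal.

## 3. Orthogonality Systems

Throughout this section, $Q_1,\dots,Q_k\in\mathbb Z[t_1,t_2]$ vanish at the origin and are computed by a circuit with $O(s)$ gates. Our graphs have $O(s)$ edges and no isolated vertices. They have $k$ distinguished edges $e(1),\dots,e(k)$, called *tests*. The other edges are called *constraints*.

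### 3.1 Computing with Points and Lines

Incidence in the projective plane is orthogonality in $\mathbb R^3$, so orthogonality relations can perform arithmetic.

**Proposition 3.1.** *There is a bipartite graph with a nonzero vector $v_c\in\mathbb R^3$ at each vertex $c$ such that:*

*(a) Adjacent vectors are orthogonal, and vectors on the same side are pairwise non-parallel.*

*(b) In some ordering, each vertex has at most two earlier neighbors through constraints and at most one through a test.*

*(c) Near $v$ there are smooth functions $\tau\in\mathbb R^2$ and $\kappa_l\neq0$, with $\tau(v)=0$, having the following property. On the manifold where all constraint pairs are orthogonal, $\tau$ is a submersion and the inner product across $e(l)$ equals $\kappa_lQ_l(\tau)^3$.*

### 3.2 Embedding in Any Dimension

Extra dimensions could destroy the identity in (c). We prevent this with auxiliary vertices when $d<10$ and with projections when $d\ge10$.

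Let $D=\min\{d,10\}$ and regard $\mathbb R^D$ as a subspace of $\mathbb R^d$. An *orthogonality system* consists of a graph with $M$ edges, possibly parallel, a unit vector $g_c\in\mathbb R^D$ at each vertex, and zero or three orthonormal vectors in $\mathbb R^D$ called *pins*. Each edge is *plain* or *pinned*, and all tests are plain.

Let $\Pi$ be the projection onto the orthogonal complement of the pins. Put $\Pi_e=\Pi$ for pinned edges, and let $\Pi_e$ be the identity for plain edges. For $e=\{c,c'\}$, define
$$\phi_e=\langle\Pi_e\delta_c,\Pi_e\delta_{c'}\rangle .$$
Here the $\delta_c$ vary in $\mathbb R^d$ near their base values $g_c$. The span of the pins also varies in $\mathbb R^d$ near its base position.

**Proposition 3.2.** *For every $d\ge3$ there is an orthogonality system such that:*

*(a) At the base, every $\phi_e$ vanishes and every $\Pi_eg_c$ is nonzero. The constraints $\phi_e$ have linearly independent gradients with respect to the vectors $\delta_c\in\mathbb R^D$.*

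*(b) There are smooth functions $\tau\in\mathbb R^2$ and $\kappa_l\ne0$ of $(\delta,\Pi)$, with $\tau=0$ at the base, such that $\phi_{e(l)}=\kappa_lQ_l(\tau)^3$ whenever all constraints vanish. With the pins fixed and all $\delta_c\in\mathbb R^D$, the map $\tau$ is a submersion on the zero set of the constraints.*

*(c) There are orthonormal $o,o'\in\mathbb R^D$ and unit vectors $p_e\in\mathbb R^D$ satisfying:*

- *$\|p_e-o\|<1/(2M)$, and the ratios $\langle p_e,o'\rangle/\langle p_e,o\rangle$ are distinct;*
- *$\langle p_e,g_c\rangle=0$ if and only if $c\in e$;*
- *for each pin $\pi$, the product $\langle p_e,\pi\rangle$ is zero if $e$ is pinned and negative otherwise;*
- *$o'$ has positive inner product with every $g_c$ and every pin.*

Parts (a) and (b) are unaffected by rescaling the $g_c$ by nonzero constants, after the corresponding changes to $\tau$ and $\kappa_l$.

## 4. Specialization to Neural Networks

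**Rectangles of Neurons**: Fix a system from Proposition 3.2 and number its edges $1,\dots,M$ by increasing ratio. Let $\delta_c^0=\varepsilon g_c$ for a small $\varepsilon>0$. For $e=\{c,c'\}$ and $\sigma\in\{0,1\}^2$, define
$$
u^0_{e,\sigma}=\chi_ep_e+\Pi_e\big((\sigma_1-\tfrac12)\delta_c^0+(\sigma_2-\tfrac12)\delta_{c'}^0\big).\tag{2}
$$
By orthogonality, a single $\chi_e>0$ makes all four corners unit vectors. Let $J$ be the set of all indices $j=(e,\sigma)$.

Our inputs will be positive multiples of the pins, one cluster for each $i\in\{1,\dots,M\}$, and one cluster for each vertex $c$. Let $a_i$ and $\delta_c$ denote the sums $\sum\theta_zz$ over these clusters. As functions of $(Z,\theta)$, define
$$
b_e=\sum_{i\le e}a_i+\sum_{c:\langle g_c,p_e\rangle>0}\delta_c,\qquad
u_{e,\sigma}=\Pi_e(b_e+\sigma_1\delta_c+\sigma_2\delta_{c'}),\qquad
q_j=\tfrac12(\|u_j\|^2-1).\tag{3}
$$
The projection $\Pi$ is computed from the current pin inputs.

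**Proposition 4.1.** *For small $\varepsilon$, there are $O(s)$ inputs $Z^0$ in $\{z\in\mathbb R^D:\langle z,o'\rangle=1\}$ and coefficients $\theta^0$ such that every cluster spans $\mathbb R^D$ and $u_j(Z^0,\theta^0)=u_j^0$. For all nearby $(Z,\theta)$, with inputs in $\mathbb R^d$:*

*(a) $\nabla_\theta q_j=(Zu_j)_+$.*

*(b) If all $q_j\le0$, then $h$ is a certificate with contacts $\{u_j:q_j=0\}$.*

*These statements remain true after adding inputs with coefficient zero, either to a cluster and sufficiently close to one of its members, or at the point $o'-o$.*

**Switches**: Expanding (3) gives
$$q_{e,11}-q_{e,10}-q_{e,01}+q_{e,00}=\phi_e.\tag{4}$$
On each test edge we let two neurons compete. If $\kappa_l>0$, put $j_l^+=(e(l),11)$ and $j_l^-=(e(l),10)$. Otherwise, exchange these names. Let $J_0$ consist of all remaining indices. For $I\in\{+,-\}^k$, let $J_I=J_0\cup\{j_l^{I_l}:l\le k\}$.

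**Lemma 4.2.** *Near $(Z^0,\theta^0)$, the gradients $\{\nabla_\theta q_j\}_{j\in J_I}$ are linearly independent for each $I$. If $q_j=0$ for all $j\in J_0$, then*
$$q_{j_l^+}-q_{j_l^-}=|\kappa_l|\,Q_l(\tau)^3.\tag{5}$$
*If also $Q_l(\tau)=0$, there is a unique relation $\sum_j\beta_j^l\nabla_\theta q_j=0$ supported on $J_0\cup\{j_l^+,j_l^-\}$ with $\beta^l_{j_l^\pm}=\pm1$.*

The cube in (5) changes sign with zero derivative. As a result, weight can pass between the two competitors without changing the training fit.

All $k$ relations exist at the base. Choose $\mu>0$ with $\mu\sum_l\|\beta^l\|_\infty\le1/2$ there. Let $\alpha^0$ equal $1$ on $J_0$, $\mu$ on each $j_l^-$, and $0$ on each $j_l^+$. Define the base targets and the base cube by
$$
y^0=\theta^0+\sum_j\alpha_j^0(Z^0u_j^0)_+,\qquad
\mathcal A^0=\Big\{\alpha^0+\mu\sum_l\gamma_l\beta^l:\gamma\in[0,1]^k\Big\}.
$$
For $(Z,y,\lambda)$ near $(Z^0,y^0,1)$, we evaluate $u_j$ and $\tau$ at
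$$
\theta(Z,y,\lambda)=\arg\min_\theta\big\{\tfrac\lambda2\|\theta\|^2-\langle y,\theta\rangle:\ q_j(Z,\theta)\le0\text{ for all }j\big\}.\tag{6}
$$

**Proposition 4.3.** *Let $m\ge4M$. Near $(Z^0,y^0,1)$, the optimal predictors are $\sum_j\alpha_j\langle u_j,\cdot\rangle_+$, where $\alpha$ ranges over the Lagrange multipliers of (6). The distance of these multipliers from $\mathcal A^0$ tends uniformly to zero at the base. They form a parallelotope of dimension $\#\{l:Q_l(\tau)=0\}$, and:*

- *if $Q_l(\tau)<0$, then $\alpha_{j_l^+}=0$;*
- *if $Q_l(\tau)>0$, then $\alpha_{j_l^-}=0$;*
- *if $Q_l(\tau)=0$, a fixed positive weight can be divided arbitrarily between $j_l^+$ and $j_l^-$.*

**Solution Paths**: It remains to make $\lambda$ drive the circuit.

**Proposition 4.4.** *After adding $O(s)$ inputs to the clusters, there is $\omega\ne0$ such that the difference quotients of $\tau_1$ in $\lambda$ tend uniformly to $\omega$ at $(Z^0,y^0,1)$. Those of $\tau_2$ are locally bounded.*

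Now we can state the main result.

**Theorem 4.5 (Universality).** *There is an absolute constant $C_0$ with the following property. Let $P_1,\dots,P_k\in\mathbb Z[t]$ be computed by a circuit with at most $s$ gates, and let $d\ge3$ and $n\ge C_0s$. Then there are a non-empty open set $\mathcal U\subset\mathbb R^{n\times d}\times\mathbb R^n$, test inputs $x_l$, and numbers $L_l<H_l$ as follows.*

*Every $(Z,y)\in\mathcal U$ has a compact interval $\Lambda\subset(0,\infty)$ and an increasing homeomorphism $t:\Lambda\to[-1,1]$ such that, for all $m\ge C_0s$ and $\lambda\in\Lambda$:*

*(i) $\mathcal F(\lambda)$ is a parallelotope of dimension $\#\{l:P_l(t(\lambda))=0\}$. If this number is zero, the solution is p-unique.*

*(ii) If $P_l(t(\lambda))<0$, every optimal predictor has $f(x_l)<L_l$. If $P_l(t(\lambda))>0$, every optimal predictor has $f(x_l)>H_l$. If $P_l(t(\lambda))=0$, both kinds of optimal predictor exist.*

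*Moreover, $\mathcal U$ contains a dataset whose inputs all have last coordinate $1$, and the test inputs have last coordinate $1$.*

The last sentence gives the same theorem for networks with penalized hidden biases and at least two input features.

**Corollary 4.6.** *There is an absolute constant $n_0$ such that, for all $d\ge3$ and $n\ge n_0$, each of the following holds on a non-empty open set of datasets, at every width $m\ge n$.*

*(a) No selection $f_\lambda\in\mathcal F(\lambda)$ has continuous predictions. In particular, the min-norm path of the convex reformulation is discontinuous.*

*(b) At one fixed test input, every selection is discontinuous at $2^{\Omega(n)}$ values of $\lambda$. The solution is p-unique between these values.*

*(c) For one fixed validation example, an optimal network has zero error at exactly one interior point of an interval $\Lambda$. On the rest of $\Lambda$, the error of every optimal network is bounded below by a positive constant.*

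Part (c) realizes the obstacle to grid search that motivated the continuity analysis of Mishkin & Pilanci (2023). These phenomena also need not disappear with more data.

**Corollary 4.7.** *For any $P_1,\dots,P_k$, there is a distribution on $\mathbb R^3\times\mathbb R$ with a smooth density such that an i.i.d. sample of size $N$ has a path satisfying (i) and (ii) with probability tending to one as $N\to\infty$. The test inputs, thresholds and required width do not depend on $N$.*

**What Remains Continuous**: The matrix $W_1^\top W_1$ is called the neural feature matrix by Radhakrishnan et al. (2024). It determines the first layer up to an orthogonal transformation of the hidden space. The generic uniqueness theorem for the lasso carries over to this matrix.

**Theorem 4.8.** *Fix $n,d,m$. For Lebesgue-almost every $Z$, the following holds simultaneously for all $y$ and all $\lambda>0$: optimal networks with the same training fit have the same $W_1^\top W_1$. If $m\ge n$, this matrix is common to all optimal networks and is continuous in $(y,\lambda)$.*

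Thus, for almost every dataset in Corollary 4.6, the jumps are invisible both in the training fit and in the neural feature matrix.

## 5. Conclusion

Convex reformulations give ReLU networks the polyhedral optimal sets of the lasso, but they do not give them its continuous paths. Jumps survive arbitrary overparameterization and all small perturbations of suitable data, and their pattern can encode any circuit. Generic data nevertheless determine the first-layer Gram matrix.

Our results concern exact minimizers. We give no lower bound on the radius of the open sets or the size of the jumps. It remains to understand how often jumps occur for standard distributions such as the Gaussian, and we have not treated $d\le2$.

## A. Certificates: Proofs

**Proof of Lemma 2.1.** Up to an additive constant, the objective (1) equals
$$
\tfrac12\|f(Z)-(y-\lambda\theta)\|^2+\lambda\sum_i\Big[\tfrac12\|W_{1i}\|^2+\tfrac12w_{2i}^2-w_{2i}h(W_{1i})\Big].
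$$
Every bracket is non-negative. For a nonzero neuron, it vanishes exactly when $w_{2i}>0$ and $W_{1i}=w_{2i}u_j$ for a contact $u_j$. Any $\alpha\in\mathcal A$ makes all terms vanish, using the neurons $(\sqrt{\alpha_j}u_j,\sqrt{\alpha_j})$. Hence the minimizers are exactly the networks for which all terms vanish. Collecting their neurons by direction proves the lemma. ∎

## B. Orthogonality Systems: Proofs

We repeatedly use the following *triangularity* principle. Suppose the earlier neighbors of each vertex carry linearly independent vectors. Then the edge inner products have independent gradients, as one sees by examining the last vertex involved in a linear relation. Moreover, any infinitesimal motion of an initial set of vertices that preserves its edge inner products extends to the whole graph, one vertex at a time.

### B.1 Computing with Points and Lines

**Proof of Proposition 3.1.** The vertices are points and lines of the projective plane, in homogeneous coordinates. The edges are prescribed incidences. Start with a line, called the axis, and three distinct points $0,1,\infty$ on it. Choose an affine chart in which the axis is at infinity and these points are the slopes $0,1,\infty$. Such a chart can be chosen smoothly for all nearby configurations. We identify points of the axis with slopes.

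**Two gadgets.** Take four finite points $X_1,\dots,X_4$, no three collinear, with $X_1X_2$ vertical. Let $X_1X_3$, $X_2X_4$ and $X_1X_4$ have slopes $A$, $B$ and $C$. Direct computation shows that $X_2X_3$ has slope
$$A+B-C\ \text{ if }X_3X_4\text{ is vertical},\qquad AB/C\ \text{ if }X_3X_4\text{ is horizontal}.$$
Such quadrangles exist whenever $C\notin\{A,B\}$, provided $ABC\ne0$ in the second case. They are given, respectively, by
$$(0,0),\ (0,C-B),\ (1,A),\ (1,C)\qquad\text{and}\qquad(0,C),\ (0,B),\ (-C/A,0),\ (-1,0).$$

Given the axis points $A,B,C$, add the new vertices in the order
$$X_1,\ X_1X_2,\ X_1X_3,\ X_1X_4,\ X_2,\ X_2X_4,\ X_4,\ X_3X_4,\ X_3,\ X_2X_3,$$
followed by the output point, where $X_2X_3$ meets the axis. Each new vertex has at most two prescribed incidences with earlier vertices. These incidences are constraints. A generic translation of the quadrangle makes its four points and six lines different from all earlier ones. It remains to keep the axis points distinct.

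**Positive circuits.** Put $T_i=t_i+1$. Represent each value in a circuit for $Q_1^3,\dots,Q_k^3$ as a difference of two values computed from $T_1,T_2,1$ using only $+$ and $\times$. Start from $t_i=T_i-1$ and $1=(1+1)-1$, and expand sums, differences and products. This multiplies the size by a constant. At $t=0$, all values in the new circuit are positive.

**Masks.** Store a value $x$ as two axis points $r$ and $r+x$. The *mask* $r$ is a fresh point constrained only to lie on the axis.

- Each input $T_i$ is stored as two free axis points whose base difference is $1$.
- The constant $1$ is stored by constructing $r+1-0$.
- For a sum, take a fresh $u$ and construct $u+x$ and then $u+x+y$. For example, $u+x=u+(r+x)-r$.
- For a product, take fresh $u,v,w$. Construct $u+x$ and $v+y$, followed by $uv$, $(u+x)v$, $u(v+y)$ and $(u+x)(v+y)$, using $C=1$. Finish with
$$w+(u+x)y=w+(u+x)(v+y)-(u+x)v,$$
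$$w+xy=\big(w+(u+x)y\big)+uv-u(v+y).$$
- For an output $Q_l^3=y-x$, take a fresh $u$ and construct $u+x$. Build the gadget for $u+y$, but omit its output point. The test $e(l)$ joins its last line to the point $u+x$.

At $t=0$, the stored values are positive constants. Hence all axis points in this list are distinct, non-constant polynomials in the masks. For generic masks they are distinct and differ from $0$ and $1$, so all the gadgets exist. The test incidences hold because $Q_l(0)=0$. This proves (a) and (b).

By triangularity, the constraints define a manifold near $v$. On it, let $\tau_i=T_i-1$, where $T_i$ is the difference of the corresponding input points. These points move freely on the axis, so $\tau$ is a submersion. The gadget identities hold throughout a neighborhood in this manifold. The pairing of a line of slope $u+y$ with the axis point $u+x$ is a smooth nonzero multiple of $y-x=Q_l(\tau)^3$. Extending $\tau$ and these multiples smoothly off the manifold proves (c). ∎

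### B.2 Embedding in Any Dimension

**Proof of Proposition 3.2.**

**Case 1: $3\le d<10$.** There are no pins. For $G\in GL_3$, replace point vectors by $Gv_c$ and line vectors by $G^{-\top}v_c$. This preserves Proposition 3.1.

For any positive angular tolerance, a non-empty open set of matrices $G$ puts all point directions near $\pm\mathbf e_1$ and all line directions near $\pm\mathbf e_3$. Indeed, apply a generic matrix followed by $\operatorname{diag}(K,1,1/K)$ with $K$ large.

For two different point vectors $v,v'$ and a line vector $w$,
$$\det(Gv,Gv',G^{-\top}w)=\det G\,\langle G^{-\top}(v\times v'),G^{-\top}w\rangle.$$
This is a nonzero rational function of $G$. The same holds for two lines and one point. We may therefore choose $G$ in the open set so that no third vector lies in the span of the endpoints of an edge. Normalize the resulting vectors to obtain the $g_c$.

Add vertices with vectors $\mathbf e_4,\dots,\mathbf e_d$, place them first, and join each to every original vertex by a constraint. Triangularity gives (a). Whenever the constraints vanish, the original vectors lie in the three-dimensional orthogonal complement of the added ones. Identify this space with $\mathbb R^3$ by a smoothly varying isometry that is the identity at the base. Proposition 3.1(c) then gives (b).

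No two original vectors are parallel, so the span of a new edge also contains no third vector. All $g_c$ are as close to orthogonal to $o=\mathbf e_2$ as we wish. For each $e=\{c,c'\}$, we can thus choose a unit vector $p_e\perp g_c,g_{c'}$ within $1/(2M)$ of $o$ that is orthogonal to no other vertex vector.

**Case 2: $d\ge10$.** Write $\mathbb R^{10}=\mathbb R^3\oplus\mathbb R^3\oplus\mathbb R^3\oplus\mathbb R$. The pins are $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $o=\mathbf e_{10}$. Choose vectors $v'_c\in\mathbb R^3$, any three of which are independent. Let $g_c$ be the normalization of $(v_c,v'_c,0,0)$ for a point and of $(v_c,0,v'_c,0)$ for a line.

Replace each edge by a plain copy and a pinned copy. The tests are the plain copies of the old tests, and all other copies are constraints. The functions of the two copies differ by
$$\langle\delta_c-\Pi\delta_c,\ \delta_{c'}-\Pi\delta_{c'}\rangle.$$
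The pinned functions depend only on the vectors $\Pi\delta_c$. Their gradients are independent, since each vertex has at most three earlier neighbors. The differences belonging to old constraints depend only on the complementary components, and their gradients are also independent by triangularity. This gives (a).

For any nearby $\Pi$, identify $\ker\Pi$ smoothly and isometrically with $\mathbb R^3$. When all constraints vanish, the vectors $\delta_c-\Pi\delta_c$ satisfy the old constraints, and $\phi_{e(l)}$ is their test inner product. This gives (b).

For an edge $\{c,c'\}$, the pins, $g_c$ and $g_{c'}$ are independent, and their span contains no other vertex vector. Hence some vector in $\mathbb R^{10}$ has the inner products with the pins and vertex vectors required in (c). Add a small positive multiple of it to $o$ and normalize to obtain $p_e$.

**The vector $o'$.** In both cases, the $p_e$ are distinct because they have different orthogonality patterns. Choose a generic unit vector $o'\perp o$ in $\mathbb R^D$ that is positive on the pins. It gives distinct ratios and is orthogonal to no $g_c$. Changing the signs of the $g_c$ where necessary completes the proof. ∎

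## C. Specialization: Proofs

### C.1 Rectangles of Neurons

**Proof of Proposition 4.1.**

**One contact per edge.** Choose $\rho_1<\dots<\rho_M$ so that $z_i=o'-\rho_io$ satisfies $\langle z_i,p_e\rangle>0$ for $i\le e$ and $\langle z_i,p_e\rangle<0$ for $i>e$. Fix disjoint open neighborhoods $U_e$ of the $p_e$ in the unit sphere of $\mathbb R^d$. Choose them so that, on their closures, $\langle p_e,u\rangle>1/2$ and every $z_i$, $g_c$ or pin not orthogonal to $p_e$ keeps its strict sign.

Put $p_0=0$ and $w_i=p_i-p_{i-1}$. For $\zeta>0$, define
$$
h_0(u)=\frac1\zeta\sum_{i=1}^M\big(\langle z_i+\zeta w_i,u\rangle_+-\langle z_i,u\rangle_+\big)=\sum_i\gamma_i(u)\langle w_i,u\rangle.
$$
Here $\gamma_i(u)\in[0,1]$, and it equals $\mathbf 1\{\langle z_i,u\rangle>0\}$ when $|\langle z_i,u\rangle|>\zeta\|w_i\|$. For small $\zeta$, we have $h_0(u)=\langle p_e,u\rangle$ on $U_e$.

We claim that $|h_0|<1$ on the rest of the sphere for small $\zeta$. Otherwise, passing to a limit gives a unit vector $u\notin\bigcup U_e$ and $\gamma\in[0,1]^M$ such that $w=\sum\gamma_iw_i$ satisfies $|\langle w,u\rangle|\ge1$. Moreover, $\gamma_i=\mathbf 1\{\langle z_i,u\rangle>0\}$ whenever $\langle z_i,u\rangle\ne0$. There are three cases.

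- If $\langle o,u\rangle>0$, then $\langle z_i,u\rangle$ strictly decreases in $i$. Thus $w$ lies on a segment $[p_{i-1},p_i]$. This forces $u=p_e$ for some $e$, a contradiction.
- If $\langle o,u\rangle<0$, then $w\in p_M-[p_{i-1},p_i]$ for some $i$. Since $\|p_M-p_e\|<1$ for $e\ge1$, this forces $w=p_M$ and $u=-p_M$. But then all $\gamma_i$ are zero, a contradiction.
- If $\langle o,u\rangle=0$, then $|\langle p_e,u\rangle|<1/(2M)$ for every $e$. Hence $|\langle w,u\rangle|<1$, a contradiction.

Fix such a $\zeta$. Cluster $i$ consists of $z_i$, $z_i+\zeta w_i$, and a basis of $\mathbb R^D$ close enough to $z_i$ to have its signs on every $U_e$.

**Four contacts per edge.** Add to $h_0$ the terms
$$\varepsilon\sum_c\langle g_c,u\rangle_+-6\varepsilon\sum_\pi\langle\pi,u\rangle_+.$$
Set $b_e^0=u^0_{e,00}$ for plain edges and $b_e^0=u^0_{e,00}+3\varepsilon\sum_\pi\pi$ for pinned edges. We have $b_e^0=p_e+O(\varepsilon)$, and (3) is triangular in the $a_i$. An $O(\varepsilon)$ change of the coefficients on clusters $1,\dots,M$ therefore achieves $b_e=b_e^0$ for every $e$. This defines $\theta^0$ and gives $u_j=u_j^0$.

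For small $\varepsilon$, we still have $|h|<1$ outside the $U_e$. On $U_e$, we have $h>0$ and
$$h(u)=\max_\sigma\langle b_e^0+\sigma_1\delta_c^0+\sigma_2\delta_{c'}^0,u\rangle-6\varepsilon\sum_\pi\langle\pi,u\rangle_+.$$
For a plain edge, the last sum vanishes. For a pinned edge, the vector in the maximum is $u^0_{e,\sigma}+\sum_\pi\gamma_\pi\pi$, where $0<\gamma_\pi<6\varepsilon=|\theta_\pi|$. These bounds imply
$$\gamma_\pi\langle\pi,u\rangle-|\theta_\pi|\langle\pi,u\rangle_+\le0,\quad\text{with equality if }u\perp\pi.\tag{7}$$
In either case, $h(u)\le\max_\sigma\langle u^0_{e,\sigma},u\rangle$ on $U_e$, with equality at the four corners. Thus $h$ is a certificate whose contacts are exactly the $u_j^0$.

By (2), $\langle g_c,u^0_{e,\sigma}\rangle=(\sigma_1-\frac12)\varepsilon\|\Pi_eg_c\|^2$ for $e=\{c,c'\}$, and similarly for $c'$. So no $g_c$ is orthogonal to a contact. Complete $g_c$ to a spanning cluster using nearby inputs with the same signs against all contacts and with coefficient zero. The clusters active at $u_j^0$ are then exactly those summed in (3).

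Finally, rescale each input positively to achieve $\langle z,o'\rangle=1$, and rescale its coefficient inversely. The optional input $o'-o$ is strictly inactive at every contact.

**Perturbations.** Fix small neighborhoods $V_j$ of the $u_j^0$ on which all nonzero signs $\langle z,u_j^0\rangle$ persist for every nearby $Z$. The only zero signs are those of pins against pinned contacts. For nearby $(Z,\theta)$, the function $|h|$ is bounded away from $1$ outside the $V_j$, and $h>0$ inside them.

On $V_j$, we have $h(u)=\langle u_j,u\rangle$ if the edge is plain. If it is pinned, $h(u)-\langle u_j,u\rangle$ is a sum of terms (7), and the strict bounds on $\gamma_\pi$ persist. In both cases, $h(u)\le\langle u_j,u\rangle$, with equality at $u_j/\|u_j\|\in V_j$. This proves (b).

Differentiating (3) gives $\partial q_j/\partial\theta_z=\langle z,u_j\rangle$ on active clusters and zero elsewhere. This equals $\langle z,u_j\rangle_+$, including at the pins, which proves (a). ∎

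### C.2 Switches

**Proof of Lemma 4.2.** It suffices to prove independence at the base. The clusters span $\mathbb R^D$, so the linear map from $\theta$ to the vectors $b_e,\delta_c\in\mathbb R^D$ is onto. Suppose $\sum\beta_j\nabla q_j=0$. Its $b_e$-component is $\sum_\sigma\beta_{e,\sigma}u^0_{e,\sigma}=0$. Any three corners in (2) are linearly independent, so
$$\beta_{e,\sigma}=(-1)^{\sigma_1+\sigma_2}\beta_{e,00}.\tag{8}$$
If $\beta$ is supported on $J_I$, each test has a missing corner, and $\beta$ vanishes on that test. By (4), what remains is a relation among the gradients of the constraints. It is zero by Proposition 3.2(a).

If $q_j=0$ on $J_0$, equation (4) shows that all constraints vanish and that $q_{e(l),11}-q_{e(l),10}=\phi_{e(l)}$. Proposition 3.2(b) now gives (5).

Where $Q_l(\tau)=0$, the right side of (5) has zero differential along the manifold $\{\theta:q_j=0,\ j\in J_0\}$. Hence $\nabla q_{j_l^+}-\nabla q_{j_l^-}$ is a unique combination of the gradients indexed by $J_0$. ∎

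**Proof of Proposition 4.3.** Problem (6) has a strongly convex objective and convex constraints, all depending continuously on the data. The point $\theta=0$ is strictly feasible. Its solution is therefore continuous, and multipliers exist. By Proposition 4.1(a), their defining conditions near the base are
$$\alpha\ge0,\qquad\alpha_jq_j=0,\qquad\sum_j\alpha_j(Zu_j)_+=y-\lambda\theta.\tag{9}$$
The pair $(\theta^0,\alpha^0)$ satisfies them at the base, so the solution there is $\theta^0$.

Proposition 4.1(b) and Lemma 2.1 now identify the optimal predictors with the multipliers. This identification is injective, because the $u_j$ are pairwise non-parallel and their neurons have different kink hyperplanes.

By Lemma 4.2, the vectors $\beta^l$ span all relations at the base. The base multiplier set is therefore $\mathcal A^0$. Taking the inner product of (9) with $\theta$ gives $\sum_j\alpha_j=\langle\theta,y-\lambda\theta\rangle$, so the multipliers are locally bounded. Passing to limits in (9) shows that they approach $\mathcal A^0$ uniformly.

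In particular, near the base every multiplier satisfies
$$\alpha_j>\tfrac14\quad(j\in J_0),\qquad\alpha_{j_l^+}+\alpha_{j_l^-}>\mu/2.\tag{10}$$
Complementary slackness gives $q_j=0$ on $J_0$ and $\max\{q_{j_l^+},q_{j_l^-}\}=0$. Equation (5) proves the two assertions for $Q_l(\tau)\ne0$.

If $Q_l(\tau)=0$, both competitors are contacts. By Lemma 4.2, the relations among the gradients of all contacts are spanned by the $\beta^l$ with $Q_l(\tau)=0$. Moving along $\beta^l$ transfers weight between $j_l^-$ and $j_l^+$ and leaves the other competitors unchanged. As long as all competitors have non-negative weights, no weight in $J_0$ can reach zero, since the first such point would be a multiplier violating (10). The multiplier set is thus the claimed parallelotope. ∎

### C.3 Solution Paths

**Proof of Proposition 4.4.**

**Smooth branches.** Let $\alpha^I$ be the vertex of $\mathcal A^0$ supported on $J_I$. Consider the equations
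$$\lambda\theta+\sum_{j\in J_I}\alpha_j\nabla_\theta q_j=y,\qquad q_j=0\quad(j\in J_I).\tag{11}$$
At $(\theta^0,\alpha^I)$, the Lagrangian Hessian is positive definite and the constraint gradients are independent. The implicit function theorem gives a locally unique smooth solution, whose first component we call $\theta^I(Z,y,\lambda)$. By Proposition 4.3, every nearby instance of (6) has a multiplier supported on some $J_I$ and close to $\alpha^I$. Thus $\theta$ always equals one of the $\theta^I$.

**The branches have the same velocity.** Fix $Z=Z^0$. Let $a$ collect all cluster sums, including the $\delta_c$, and regard $q_j$ and $\tau$ as functions of $a$. Let $S\succ0$ be block diagonal, with one block $\sum zz^\top$ on $\mathbb R^D$ for each cluster. Put
$$T=\bigcap_{j\in J}\ker dq_j(a^0),\qquad\Gamma=\sum_j\alpha_j^I\nabla_a^2q_j\succeq0.$$
By Lemma 4.2, any $J_I$ defines the same space $T$.

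Multiply the first equation of (11) by the inputs, sum over each cluster, and differentiate in $\lambda$ at the base. The vector $\xi=-\partial_\lambda a$ satisfies
$$\xi+S(\Gamma\xi+\nu)=a^0,\qquad\xi\in T,\quad\nu\in T^\perp.\tag{12}$$
Equivalently, $\xi\in T$ and $(S^{-1}+\Gamma)\xi-S^{-1}a^0\perp T$. Hence (12) is uniquely solvable for every $S\succ0$, and $\xi$ depends on $\Gamma$ only through its quadratic form on $T$.

This form does not depend on $I$. Indeed, $\sum_j\beta_j^lq_j$ has a critical point at $a^0$. By (5), it is $O(\|a-a^0\|^3)$ on the manifold $\{q_j=0,\ j\in J_0\}$, whose tangent space contains $T$. Its Hessian therefore vanishes on $T$. Consequently, all branches have the same derivative $\omega=-d\tau_1(\xi)$ at the base.

**Some $S$ gives $\omega\ne0$.** Any motion of the $\delta_c$ tangent to the constraints lifts to $T$. To see this, solve for the motion of each $b_e$ using three corners in $J_I$, and use (4) for the fourth corner of each constraint. By Proposition 3.2(b),
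$$d\tau(T)=\mathbb R^2.\tag{13}$$

For positive numbers $\gamma_e$, consider $\nu=\sum_e\gamma_e\sum_\sigma\nabla_aq_{e,\sigma}(a^0)\in T^\perp$. On the cluster of a vertex $c$,
$$\langle\nu_c,\delta_c^0\rangle=\sum_{e,\sigma}\gamma_e\langle\delta_c^0,u^0_{e,\sigma}\rangle_+>0.$$
On cluster $i$, we have $\nu_i=4\sum_{e\ge i}\gamma_e\chi_ep_e$. Also, $\langle a_i^0,p_i\rangle=1-\langle p_{i-1},p_i\rangle+O(\varepsilon)>0$ for small $\varepsilon$. Taking $\gamma_1\gg\gamma_2\gg\dots\gg\gamma_M$ makes the inner product of $\nu$ and $a^0$ positive in every block.

By (13), there is an arbitrarily small $\xi\in T$ with $d\tau_1(\xi)\ne0$. For such $\xi$, the vectors $\Gamma\xi+\nu$ and $a^0-\xi$ have positive inner product in every block. Some block-diagonal $S\succ0$ therefore maps the first to the second. For this $S$, equation (12) gives $\omega\ne0$.

**Some dataset gives $\omega\ne0$.** Near each cluster, choose $D(D+1)/2$ candidate inputs with $\langle z,o'\rangle=1$ whose matrices $zz^\top$ form a basis of the symmetric matrices on $\mathbb R^D$. This is possible because no nonzero quadratic form vanishes on an open subset of that affine hyperplane.

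Let $S(x)$ be obtained by adding $x_zzz^\top$ to the corresponding block for each candidate. As $x$ ranges over real vectors, $S(x)$ ranges over all symmetric block-diagonal matrices. Consider the determinant, in fixed bases, of the linear map
$$(\xi,\nu,r)\longmapsto\big(\xi+S(x)(\Gamma\xi+\nu)-ra^0,\ d\tau_1(\xi)\big)$$
on $T\times T^\perp\times\mathbb R$. When $S(x)\succ0$, it is nonzero exactly when $\omega\ne0$. By the previous step, it is a nonzero polynomial in $x$.

Each $x_z$ multiplies a matrix of rank at most one, so this polynomial is affine in each variable. It is therefore nonzero at some point with all $x_z\in\{0,1\}$. Add the candidates with $x_z=1$ to the dataset, with coefficient zero. This does not change $a^0$, $T$, $\Gamma$ or $\mathcal A^0$, and it achieves $\omega\ne0$.

Finally, $\theta$ is continuous and always lies on one of finitely many smooth branches. Every Dini derivative of $\tau_i$ in $\lambda$ is therefore the derivative of one branch. For $\tau_1$ these derivatives tend uniformly to $\omega$ at the base, and for $\tau_2$ they are bounded. The mean value inequality for Dini derivatives gives the same bounds for difference quotients. ∎

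**Proof of Theorem 4.5.** Substitute $t=t_1/t_2^3$ in the circuit, and represent each gate by a fraction whose denominator is a power of $t_2$. If the output $P_l$ is represented by $A_l/B_l$, put $Q_l=t_2^2A_lB_l$. These polynomials have a circuit of size $O(s)$, vanish at the origin, and satisfy
$$\operatorname{sign}Q_l(t_1,t_2)=\operatorname{sign}P_l(t_1/t_2^3)\qquad(t_2\ne0).\tag{14}$$
Apply the preceding construction. It uses $O(s)$ inputs and neurons, with absolute constants because $D\le10$. Add copies of $o'-o$ to reach exactly $n$ inputs. They affect neither (3) nor (12).

**Test inputs.** For $e(l)=\{c,c'\}$, choose $x_l\perp p_{e(l)}$ such that
$$\kappa_l\langle g_c,x_l\rangle\langle g_{c'},x_l\rangle>0,\qquad\langle p_e,x_l\rangle\ne0\ \ (e\ne e(l)),\qquad\langle o',x_l\rangle=1.$$
A nonzero multiple of a generic small perturbation of $g_c\pm g_{c'}$ within $p_{e(l)}^\perp$ will do. This choice can be made before choosing $\varepsilon$.

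Define
$$\Delta_e(x)=\sum_\sigma(-1)^{\sigma_1+\sigma_2}\langle u^0_{e,\sigma},x\rangle_+.$$
For small $\varepsilon$ and $e\ne e(l)$, the four corners have the same sign at $x_l$, so $\Delta_e(x_l)=0$. In contrast,
$$\Delta_{e(l)}(x_l)=\tfrac\varepsilon2\big(|\langle g_c+g_{c'},x_l\rangle|-|\langle g_c-g_{c'},x_l\rangle|\big)$$
is nonzero and has the sign of $\kappa_l$.

By (8), the function $\sum_j\beta_j^l\langle u_j^0,\cdot\rangle_+$ is a combination of the $\Delta_e$. Its coefficient is $\operatorname{sign}\kappa_l$ on $e(l)$ and zero on the other tests. Hence the point $\gamma\in[0,1]^k$ of the base cube predicts
$$f^0(x_l)+\gamma_l\,\mu\,|\Delta_{e(l)}(x_l)|$$
at $x_l$, where $f^0$ has weights $\alpha^0$. Let $L_l$ and $H_l$ be the values of this expression at $\gamma_l=1/3$ and $\gamma_l=2/3$.

Near the base, a multiplier with $\alpha_{j_l^+}=0$ is close to the face $\gamma_l=0$, so it predicts less than $L_l$. One with $\alpha_{j_l^-}=0$ predicts more than $H_l$. Proposition 4.3 and Lemma 2.1 therefore prove (i) and (ii), with $Q_l(\tau)$ in place of $P_l(t)$, on a fixed neighborhood of $(Z^0,y^0,1)$.

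**The open set.** Let $\eta$ be small and have the sign of $\omega$. Put $I_l=+$ if $Q_l(0,\eta)>0$, and $I_l=-$ otherwise. By (13), there is $\theta^*=\theta^0+O(\eta)$ with $q_j(Z^0,\theta^*)=0$ for all $j\in J_I$ and $\tau=(0,\eta)$. By (5), $\theta^*$ is feasible for (6). Set
$$y^*=\theta^*+\sum_j\alpha_j^I\nabla_\theta q_j(Z^0,\theta^*)=y^0+O(\eta).$$
The optimality conditions give $\theta(Z^0,y^*,1)=\theta^*$. Let $\mathcal U$ be an open neighborhood of $(Z^0,y^*)$, of radius at most $|\eta|$, on which $\|\tau-(0,\eta)\|<\eta^4$ at $\lambda=1$.

**The interval.** For $(Z,y)\in\mathcal U$ and $|\lambda-1|\le2\eta^3/\omega$, Proposition 4.4 gives
$$\tau_1=(\omega+o(1))(\lambda-1)+O(\eta^4),\qquad\tau_2=\eta+O(\eta^3),$$
uniformly as $\eta\to0$. Thus $t=\tau_1/\tau_2^3$ is Lipschitz in $\lambda$ and, almost everywhere,
$$t'=\frac{\tau_1'-3\tau_1\tau_2'/\tau_2}{\tau_2^3}=\frac{\omega+o(1)}{\eta^3}>0.$$
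Its values at the endpoints are $\pm2+o(1)$. Fix $\eta$ sufficiently small and put $\Lambda=t^{-1}([-1,1])$. Equation (14) now gives (i) and (ii). A rotation taking $o'$ to $\mathbf e_d$ gives the final assertion. ∎

**Proof of Corollary 4.6.** Apply Theorem 4.5 with $k=1$. At a sign change of $P_1$, every selection predicts less than $L_1$ on one side and more than $H_1$ on the other. It is therefore discontinuous there.

For (a), take $P_1(t)=t$. For (b), take the $r$-fold iterate of $t\mapsto2t^2-1$. It has a circuit with $3r$ gates and $2^r$ simple roots in $(-1,1)$, and we may take $r=\lfloor n/(3C_0)\rfloor$.

For (c), take $P_1(t)=-t^2$ and the validation example $(x_1,H_1)$. At $t=0$, convexity of $\mathcal F(\lambda)$ gives a predictor with zero error. Elsewhere on $\Lambda$, the absolute error exceeds $H_1-L_1$. ∎

**Proof of Corollary 4.7.** Use the construction with $d=3$ and no padding, so that every input belongs to a cluster. Take the uniform mixture of smooth densities supported in balls of radius $\rho$ around the $n$ examples of $(Z^0,y^*)$. Multiply the loss on the sample by $n/N$, which only rescales $\lambda$. Lemma 2.1 applies to this weighted loss by positive homogeneity.

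With probability tending to one, each ball has total weight $1+O(\rho)$. The weighted cluster statistics $S_i=\frac nN\sum zz^\top$ and $r_i=\frac nN\sum y_zz$ are then within $O(\rho)$ of the unweighted statistics of $(Z^0,y^*)$. Since each cluster spans $\mathbb R^3$, the map from datasets to these statistics is a submersion. For small $\rho$, the sample thus has exactly the statistics of some $(Z',y')\in\mathcal U$ within $O(\rho)$ of $(Z^0,y^*)$.

Let $f$ be optimal for $(Z',y')$ at a point $\lambda$ of its interval $\Lambda$. On cluster $i$ of either dataset, $f$ is the same linear function, say $\langle w_i,\cdot\rangle$. Its residuals give the same cluster sums $(r_i-S_iw_i)/\lambda$ for both datasets. The two functions $h$ therefore agree on the neighborhoods $V_j$ from the proof of Proposition 4.1. Elsewhere they differ by $O(\rho)$, and the one for $(Z',y')$ is uniformly bounded away from $\pm1$.

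For small $\rho$, both functions are certificates with the same contacts. For either dataset, a combination of contact neurons has the same fit as $f$ exactly when its gradient on each cluster $i$ is $w_i$. By Lemma 2.1, the two optimal sets coincide. ∎

### C.4 What Remains Continuous

**Proof of Theorem 4.8.** Call $Z$ *bad* if, for some $y$ and $\lambda>0$, two minimizers have the same fit and different matrices $W_1^\top W_1$. The bad set is semialgebraic by the Tarski–Seidenberg theorem.

Fix any $Z$. For $A\succ0$, consider the objective
$$F(W_1,w_2;A,y,\lambda)=\tfrac12\|f(Z)-y\|^2+\tfrac\lambda2\big(\langle A,W_1^\top W_1\rangle+\|w_2\|^2\big),$$
with minimum value $p^*(A,y,\lambda)$. Let $\Sigma$ be the set of parameters at which two minimizers have the same fit and different Gram matrices. Both $\Sigma$ and $p^*$ are semialgebraic. For any finite $r$, cell decomposition partitions $\Sigma$ into finitely many $C^r$ manifolds on which $p^*$ is $C^r$ (van den Dries, 1998, Chapter 7). Take $r$ large enough for Sard's theorem.

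Consider a point of one of these manifolds and two such minimizers, whose Gram matrices differ by $\Delta\ne0$. Hold the weights fixed and vary the parameters along the manifold. Each of the two objectives is at least $p^*$ and equals it at the given point. Their differentials therefore agree on the tangent space.

Since the fits agree, the difference of the objectives has the form $\frac\lambda2(\langle A,\Delta\rangle+\text{const})$. It vanishes at the given point, so its differential there is $\frac\lambda2\langle dA,\Delta\rangle$. Hence the $A$-component of every tangent vector is orthogonal to $\Delta$. The projection of the manifold to $A$ is thus nowhere a submersion. By Sard's theorem, the projection of $\Sigma$ is null.

For $G\in GL_d$, training on $ZG$ is equivalent to minimizing $F$ with $A=(GG^\top)^{-1}$, through the substitution $W_{1i}\mapsto GW_{1i}$. The map $G\mapsto A$ is a submersion. So, for every $Z$, the matrix $ZG$ is bad only for a null set of $G$. By Fubini's theorem, there is an invertible $G$ such that $ZG$ is bad only for a null set of $Z$. The bad set is therefore null.

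Now let $m\ge n$. If two minimizers had different fits, averaging their predictors would give a network of width $2m$ with a strictly smaller objective. With its unit neuron directions fixed, minimizing the $\ell_1$ norm of the coefficients subject to its fit is a linear program. A basic solution uses at most $n$ neurons, which contradicts optimality at width $m$. Hence the fit is unique, and so is the Gram matrix when $Z$ is not bad.

Finally, minimizers are locally bounded in $(y,\lambda)$ for $\lambda>0$, and limits of minimizers are minimizers. Their common Gram matrix is therefore continuous. ∎
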